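# Data-driven Hyper-parameter Tuning without a Minimization Oracle: Gradient Flow Needs Exponentially Many Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

General guarantees for data-driven hyperparameter tuning assume that training returns an ideal minimizer of the training objective. Under this assumption, polynomially many problem instances suffice. We determine what happens when the model is the one that gradient flow actually returns. The sample complexity becomes exponential in the model dimension, already for convex linear models with one hyperparameter. For a linear classifier trained to convergence on the hinge loss, with $n$ examples and $d$ features, tuning $p$ example weights to accuracy $\epsilon$ takes $p\,(\Theta(n/d))^{d\pm O(1)}/\epsilon^2$ instances. The lower bound holds for every tuning method, on separable data where training reaches zero loss, and it persists under stochastic gradient descent. We also prove exponential lower bounds, at any fixed training time $\tau_*\ge1$, for the regularization parameter of support vector machines, logistic regression and the LASSO. As a consequence, the implicit bias of the hinge loss is not described by any piecewise polynomial regularizer of less than doubly exponential complexity, even a data-dependent one.

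## 1 Introduction

Data-driven algorithm design treats the choice of a hyperparameter $\alpha$ as a learning problem. One observes instances $x$ from an unknown distribution, each containing training and validation data, and seeks an $\alpha$ that does well on future instances. The basic question is how many instances this takes.

A recent line of work gives a broad answer (Balcan et al., 2025; Le et al., 2026; Nguyen & Nguyen, 2026). Given a training objective $f$ and a validation objective $g$, it studies the loss

$$\ell^{\rm or}_\alpha(x)=\inf\{g(x,\alpha,\theta):\theta\in\arg\min f(x,\alpha,\cdot)\}.$$

Le et al. (2026) observed that this loss is defined by a short first-order formula. For piecewise polynomial objectives, they deduced a sample complexity polynomial in the number $p$ of hyperparameters and the number $d$ of model parameters.

The loss $\ell^{\rm or}$ refers to an oracle, which minimizes $f$ globally and breaks ties by looking at the validation data. The approximate version in Le et al. (2026, Section 6.1) also chooses by looking at the validation data. In practice the model is chosen by a gradient method. One would expect the difference to be harmless for convex problems, where gradient methods converge to global minimizers and never amplify a perturbation.

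We show that the difference is exponential. The table lists pseudo-dimensions. In our setting, the sample complexity is of order pseudo-dimension divided by $\epsilon^2$.

| Model and hyperparameter | Oracle (Remark 3.1) | Gradient flow (this paper) |
|---|---|---|
| Hinge loss, $p$ example weights, trained to convergence | $O(pd^3\log n)$ | from $p(n/5d)^{d-58}$ to $O(pn^2(2en/d)^d)$ |
| SVM, weight decay, fixed time | $O(d^3\log n)$ | the same, with $p=1$ |
| Logistic regression, weight decay, fixed time | $\mathrm{poly}(n,d)$ | $\Omega(2^{\min(n,d)/4})$ |
| Full-rank LASSO, penalty, fixed time | $O(d)$ | $\Omega(2^{\min(n,d)/4})$ |

**Contributions.**

- Theorem 4.2 is a general tool. It shows that the gradient flow of a small convex piecewise linear function can carry out an exponentially long program of projections.
- Theorems 5.1 and 5.2 determine the sample complexity for the hinge loss, up to a constant factor in the base and an additive constant in the exponent. Proposition 5.3 extends the lower bound to discrete and stochastic training.
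- Corollary 5.4 rules out succinct implicit regularizers for the hinge loss.
- Theorems 6.1 and 6.2 give exponential lower bounds for the standard convex classification losses and for the LASSO.

**Technical challenges.** To shatter $N$ instances with one hyperparameter, training must read $N$ of its binary digits. An exponentially long trajectory is not enough for this. The trajectory must apply a nonlinear map to the same stored number exponentially many times. A convex gradient flow has no periodic motion and no external order of examples to drive such a loop.

We build a clock into the objective. One coordinate advances steadily, and a cascade of other coordinates turns its motion into exponentially many oscillations. These move walls, which push a few register coordinates. The registers shrink in every round, but the ratio of two of them follows a chaotic map.

**Notations.** We write $(u)_+=\max(u,0)$ and $[m]=\{1,\dots,m\}$. Norms are Euclidean unless marked. Training time is $\tau$, and a dot denotes $d/d\tau$.

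### 1.1 Related Works

**Guarantees for data-driven tuning.** Balcan et al. (2023) proved a tight $\Theta(d)$ bound for the exactly solved ElasticNet. Nguyen & Nguyen (2026) sharpened the general bounds of Le et al. (2026) and gave nearly matching lower bounds for the training loss. Other works tune iterative solvers directly (Gupta & Roughgarden, 2017; Goyal et al., 2026; Prasad & Sharma, 2026). To our knowledge, no lower bound superpolynomial in the model size was known for convex training. Our results concern the trained model, and do not settle the exact rate for $\ell^{\rm or}$.

**Computation by gradient methods.** The closest construction is due to Chatziafratis et al. (2019). They simulate circuits by online gradient descent on the hinge loss, using the cyclic order of the examples as a clock. Our copy, combine and erase operations are in the spirit of their gadgets, but our full-batch flow has to generate its own clock. We also borrow the following ideas:

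- moving walls, from the sweeping process of Moreau (1977);
- geometrically decreasing scales, from Klee & Minty (1972);
- composed sawtooth maps, from Telgarsky (2016);
- bit extraction by iteration, from Bartlett et al. (1998) and Koiran & Sontag (1998).

Exact regularization paths can have exponentially many pieces (Gärtner et al., 2012; Mairal & Yu, 2012). Our lower bounds force doubly exponentially many changes of prediction as $\alpha$ varies.

**Implicit bias.** For exponentially tailed losses, gradient descent selects the maximum-margin direction (Soudry et al., 2018). Regularizers of various kinds have been ruled out for ReLU neurons (Vardi & Shamir, 2021) and for stochastic convex optimization (Dauber et al., 2020). Corollary 5.4 allows the regularizer to depend arbitrarily on the data.

## 2 Preliminaries

### 2.1 Backgrounds on Learning Theory

A class $\mathcal L=\{\ell_\alpha:\alpha\in\mathcal A\}$ *shatters* $x_1,\dots,x_N$ if, for some thresholds $t_j$, the vectors $(\mathbb I(\ell_\alpha(x_j)\ge t_j))_j$ take all $2^N$ values. The largest such $N$ is the pseudo-dimension $\mathrm{Pdim}(\mathcal L)$. For the 0–1 loss of a class of binary classifiers, it equals their VC dimension.

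**Theorem 2.1** (Anthony & Bartlett, 1999, Chapters 4–5). *Consider a class of binary classifiers of VC dimension $V\ge1$, and let $0<\epsilon<1/64$. Coming within $\epsilon$ of its best error, with probability $0.99$, takes $\Theta(V/\epsilon^2)$ samples. On distributions supported on any given shattered set of size $N$, every learner needs $\Omega(N/\epsilon^2)$ samples, even if it may output classifiers outside the class.*

The next result sharpens Theorem 4.1 of Le et al. (2026).

**Theorem 2.2** (Nguyen & Nguyen, 2026, Section 4). *Let $\mathcal A$ be a cube in $\mathbb R^p$ and fix $\kappa$. Suppose each condition $\ell_\alpha(x)\ge t$ is equivalent to a first-order formula in $\alpha$ with $\kappa$ quantifier blocks of sizes $d_1,\dots,d_\kappa$, using at most $M$ polynomials of degree at most $\Delta$. Then*

$$\mathrm{Pdim}(\mathcal L)=O\Big(p\prod_k(d_k+1)\log(2M\Delta)\Big).$$

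### 2.2 Gradient Flows of Convex Functions

Let $F:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be closed and convex, with $F(\theta_0)<\infty$. There is a unique locally absolutely continuous curve with $\theta(0)=\theta_0$ and $\dot\theta\in-\partial F(\theta)$ almost everywhere. We call it the *flow* of $F$, and take $\theta_0=0$ unless stated otherwise. The flow is Lipschitz if $F$ is finite, and the distance between two flows of $F$ never increases (Brezis, 1973, Chapter III).

If $\theta(\tau)$ is the flow of $F$, then $\theta(\tau)/s$ is the flow of $F(s\,\cdot)/s^2$.

Functions $F_s$ *epi-converge* to $F$ as $s\to0$ if two conditions hold at every $\theta$. First, $\liminf F_s(\theta_s)\ge F(\theta)$ whenever $\theta_s\to\theta$. Second, $F_s(\theta_s)\to F(\theta)$ for some $\theta_s\to\theta$.

**Theorem 2.3** (Attouch, 1984, Theorem 3.66, with Brezis, 1973, Theorem 3.16). *Suppose finite convex functions $F_s$ epi-converge to a closed convex $F:\mathbb R^d\to\mathbb R\cup\{\infty\}$ with $F(0)<\infty$. Then their flows converge to the flow of $F$, uniformly on bounded time intervals.*

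We also use an elementary *barrier principle*. If an absolutely continuous function $\psi$ starts nonpositive, and $\dot\psi\le0$ almost everywhere on $\{\psi>0\}$, then $\psi$ stays nonpositive.

## 3 Problem Settings

An instance $x$ consists of at most $n$ training examples $(a_i,b_i)$ with $a_i\in\mathbb R^d$, and one validation example $(a',b')$ with $b'=\pm1$. Let $\theta(\tau)$ be the flow of $f(x,\alpha,\cdot)$, and let $\tau_*$ be the training time. The trained model predicts $+1$ if $\langle a',\theta(\tau_*)\rangle\ge0$, and $-1$ otherwise. The loss $\ell_\alpha(x)$ is $1$ if this prediction differs from $b'$, and $0$ otherwise.

We consider three problems. In the first two, $b_i=\pm1$, and $b_i\langle a_i,\theta\rangle$ is called the *margin* of example $i$.

**(W) Example weights.** Each example comes with a group $\gamma(i)\in\{0,\dots,p\}$. With $\alpha\in[1,2]^p$ and $\alpha_0=1$,

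$$f=\sum_i\alpha_{\gamma(i)}\big(1-b_i\langle a_i,\theta\rangle\big)_+ .$$

Here $\tau_*=\infty$. The flow stops at an exact minimizer after finite time (Lemma B.1).

**(D) Weight decay.** With $\alpha\in[1,2]$, a convex loss $\varphi$, and any fixed $\tau_*\in[1,\infty)$,

$$f=\sum_i\varphi\big(b_i\langle a_i,\theta\rangle\big)+\tfrac\alpha2\|\theta\|^2 .$$

**(L) LASSO.** With $\alpha\in[1,2]$, real targets $b_i$, and any fixed $\tau_*\in[1,\infty)$,

$$f=\tfrac12\sum_i\big(\langle a_i,\theta\rangle-b_i\big)^2+\alpha\|\theta\|_1 .$$

**Objectives.** From i.i.d. instances, a tuner must find an $\alpha$ whose expected loss is within $\epsilon$ of the best. Each $\alpha$ is a binary classifier of instances. By Theorem 2.1, the sample complexity is therefore $\Theta(\mathrm{Pdim}(\mathcal L)/\epsilon^2)$, where $\mathcal L=\{\ell_\alpha\}$. In particular, our lower bounds apply to every tuner.

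**Remark 3.1 (The oracle bounds).** For $n\ge d$, any $n$ affine functions on $\mathbb R^d$ have at most

$$S=\sum_{i\le d}2^i\binom ni\le(2en/d)^d \tag{1}$$

sign patterns. For the hinge loss, the two-block formula of Le et al. (2026, Theorem 6.1) thus uses $O(S^2)$ polynomials, and Theorem 2.2 gives $O(pd^3\log n)$.

The full-rank LASSO path has at most $3^d$ linear pieces, which gives $O(d)$. For logistic regression, the bound of Khovanskii (1991), applied to the stationarity equations, allows at most $2^{\mathrm{poly}(n,d)}$ changes of prediction. This gives $\mathrm{poly}(n,d)$.

## 4 A General Lower-bound Framework via Clocked Projections

**Definition 4.1 (Clock).** A *clock* consists of functions $y_0(t)=t,\ y_1(t),\dots,y_k(t)$ and *gates* $h_1,\dots,h_m$. For $j\ge1$, the *unit* $y_j$ is the $r_j$-th largest of finitely many affine functions $P_{j,r}(y_0,\dots,y_{j-1})$, called its *pieces*. Each gate is an affine function of $y_0,\dots,y_k$.

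The clock *plays* the word $i_1\dots i_T\in[m]^T$ if there are disjoint closed intervals $I_1<\dots<I_T$ in $[0.3,0.4]$ such that:

1. $h_i\ge1$ unless $t$ lies in an interval $I_l$ with $i_l=i$;
2. on $I_l$, the gate $h_{i_l}$ is nonnegative and vanishes somewhere;
3. for $t\ge0.4$, every unit equals the largest of its pieces.

The objectives that we construct have the form

$$F_{\beta,\lambda}(\vartheta)=A_0(\vartheta)+\beta\,(A_1(\vartheta))_++\sum_{i=2}^{\nu}(A_i(\vartheta))_++\tfrac\lambda2\|\vartheta\|^2, \tag{2}$$

where $A_0$ is linear, the other $A_i$ are affine, $\beta\in[1,2]$, and $\lambda\in\{0\}\cup[1,2]$. We call such a family *admissible* if $|A_i(0)|\le\frac12$ for all $i$, and each of its flows satisfies:

- (a) $A_i\le0$ for all $i\ge1$ and $\tau\ge1$;
- (b) $A_0\ge-3$ whenever $\tau\le1$ or $\lambda\ge1$, and $A_0\to-\infty$ if $\lambda=0$.

**Theorem 4.2 (Simulation).** *Let $\Pi_1,\dots,\Pi_m$ be the projections onto halfspaces $\{\langle c_i,z\rangle\le0\}$ of $\mathbb R^q$, where $q\ge2$. Suppose a clock with $k$ units and $E$ pieces in total plays $i_1\dots i_T$. For every sufficiently small $\delta>0$ there is an admissible family (2), with $\nu=E+m+2$ and $\vartheta=(v,z)\in\mathbb R^{k+1}\times\mathbb R^q$, whose flows satisfy*

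$$z(\tau)=\delta^{k+2}e^{-\lambda\tau}\,\Pi_{i_T}\cdots\Pi_{i_1}\zeta\qquad\text{for all }\tau\ge1,$$

*where*

$$\zeta=\Big(\frac{\beta}{8-\lambda},\frac1{4-\lambda},0,\dots,0\Big)+O(\delta).$$

*The implied constant depends only on the clock.*

*Proof sketch.* The coordinate $v_j$ stores $\delta^jy_j$. Forces of size at least one hold it in place, and everything downstream disturbs it by only $O(\delta)$. Since the hinge has a kink, it tracks its target exactly. A gate that dips to zero moves a wall to the origin and back, which projects $z$ onto a halfspace. See Appendix A.1. ∎

We apply this to a program that iterates the map $\rho\mapsto|2\rho-1|$.

**Theorem 4.3 (Shattering).** *Let $K\ge2$ be even, $L\ge1$, and $5\le J\le K^L/2$. There are admissible families $F^{(5)},\dots,F^{(J)}$, each with $\nu=KL+119$ and dimension $L+56$, with the following property. For every $(\varepsilon_5,\dots,\varepsilon_J)\in\{\pm1\}^{J-4}$ there are $\beta\in[1,2]\cap2^{-J}\mathbb Z$ and $\lambda\in[1,2]$ such that, for every $j$, the flows of both $F^{(j)}_{\beta,0}$ and $F^{(j)}_{1,\lambda}$ satisfy*

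$$\varepsilon_j\big(z_1(\tau)-z_2(\tau)\big)>0\qquad\text{for all }\tau\ge1.$$

The proof is in Appendix A.2. In all our lower bounds, $\langle a',\theta\rangle$ is a positive multiple of $z_1-z_2$. Shattering involves finitely many strict inequalities, so it suffices to reproduce these flows with small enough error.

## 5 Data-driven Tuning via Gradient Flow on the Hinge Loss

Throughout this section, $\mathcal L$ is the class of problem (W), or of problem (D) with $\varphi(u)=(1-u)_+$ and $p=1$.

### 5.1 Upper bound

**Theorem 5.1 (Pseudo-dimension upper bound).** *For $n\ge d$,*

$$\mathrm{Pdim}(\mathcal L)=O\big(p\,n^2(2en/d)^d\big).$$

*Proof sketch.* The flow consists of at most $S$ straight segments, with $S$ as in (1). An existential formula lists them, and Theorem 2.2 applies. See Appendix B.1. ∎

The bound does not depend on the training time, the margin, or the size of the features.

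### 5.2 Lower bound

**Theorem 5.2 (Pseudo-dimension lower bound).** *For $d\ge60$ and $n\ge40d$,*

$$\mathrm{Pdim}(\mathcal L)\ge p\,(n/5d)^{d-58}.$$

*In problem (W), the shattered instances are linearly separable and training reaches zero loss. For $p=1$, the hyperparameter can be taken to be the weight of the positive class.*

*Proof.* We first turn an admissible family into a training set. Let $\theta=(\vartheta,\chi)$ with one new coordinate $\chi$. Put $u=\Lambda\chi$ for a large $\Lambda\ge2$, and $R=2\nu$. Use the following loss terms:

- $\big((1-u)(1-A_i(0))+A_i(\vartheta)\big)_+$ for each $i\in[\nu]$, with weight $w_1=\beta$ and $w_i=1$ for $i\ge2$;
- $R+1$ copies of $(1-u)_+$;
- one term $\big(1+Ru+A_0(\vartheta)\big)_+$.

Each argument is affine in $\theta$ and equals $1$ at the origin. So each term is the hinge loss of an example. Let $f$ be their sum plus $\frac\lambda2\|\theta\|^2$.

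Let $\vartheta(\tau)$ be the flow of (2), and let $\mu_i\in[0,1]$ be the subgradient of $(\cdot)_+$ that it uses at $A_i$. We claim that $(\vartheta(\tau),1/\Lambda)$ is a flow of $f$ as long as $1+R+A_0>0$.

At $u=1$, the equation for $\vartheta$ is the same as for (2). The copies of $(1-u)_+$ sit at their kink, so their subgradients may sum to any $\pi\in[0,R+1]$. The equation $\dot\chi=0$ then reads

$$\pi=R-\sum_iw_i\mu_i(1-A_i(0))+\lambda/\Lambda^2 .$$

The sum lies between $0$ and $\frac32(\nu+1)\le R$. So this value of $\pi$ is allowed, which proves the claim.

If $\lambda\ge1$, property (b) shows that the claim applies at all times. If $\lambda=0$, then $1+R+A_0$ first vanishes at a finite time greater than $1$. By (a), every loss term is zero at that time. Hence the data are separable and this flow stops there.

In both cases, the flow of $f$ from the origin stays within $1/\Lambda$ of the flow just described. For large $\Lambda$ it therefore produces the signs in Theorem 4.3.

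Now take $L=d-57$, $K=2\lfloor n/8d\rfloor$ and $J=K^L/2$. Then $K\ge\max(10,n/5d)$. The dimension is $d$, and the number of examples is $3\nu+2=3KL+359\le n$. One hyperparameter shatters $J-4\ge K^{L-1}$ instances, through $\beta$ in (W) and through $\lambda$ in (D).

For (W), make $p$ copies of each instance. In copy $l$, put the example for $A_1$ in group $l$ and all others in group $0$. The $p$ hyperparameters then act independently. Finally, replacing $(a_i,b_i)$ by $(-a_i,-b_i)$ does not change $f$. We may therefore make the weighted example the only positive one. ∎

**Finite precision.** Restrict the weights in (W) to multiples of $2^{-B}$. Counting gives $\mathrm{Pdim}\le p(B+1)$. For $5\le B\le K^L/2$, the proof with $J=B$ gives $\mathrm{Pdim}\ge p(B-4)$. So the union bound over the grid is essentially optimal, up to a number of digits exponential in $d$.

**Other validation losses.** Take $b'=1$ and scale $a'$ down. The same instances are then shattered under any validation loss that is strictly monotone in $\langle a',\theta\rangle$ near $0$. All our pseudo-dimension lower bounds thus hold for the squared, logistic and hinge validation losses too.

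### 5.3 Handling discrete and stochastic training

Consider full-batch subgradient descent, and SGD with uniformly sampled examples. In both, an example contributes to an update only if its margin is less than $1$.

**Proposition 5.3.** *Fix $\xi>0$. In problem (W), the instances of Theorem 5.2 can be chosen with all feature vectors in the unit ball, so that the following holds for each instance and each shattering $\alpha$. Run either method from any point of the unit ball, with any constant step size in $(0,1]$. Then the iterate changes only finitely often. With probability at least $1-\xi$, the final classifier makes the same validation prediction as the gradient flow.*

The proof is in Appendix B.2. Take $\xi=\epsilon<1/256$. On these instances, an $\epsilon$-accurate tuner for either method yields a randomized classifier within $2\epsilon$ of the Bayes error. Its most likely prediction is within $4\epsilon$. By Theorem 2.1, the tuner needs $\Omega(p(n/5d)^{d-58}/\epsilon^2)$ instances.

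### 5.4 No succinct implicit regularizer

One might hope to recover the oracle guarantees by describing the output of training as the minimizer of an implicit regularizer. This cannot work.

**Corollary 5.4.** *Consider (W) with $p=1$, $d\ge60$ and $n\ge40d$. Suppose that for every separable instance $x$ there is a function $R_x(\alpha,\theta)$ such that $\theta(\infty)$ is the unique minimizer of $R_x(\alpha,\cdot)$ among the zero-loss classifiers. Suppose also that each $R_x$ is piecewise polynomial, with at most $M$ boundary polynomials, at most $T$ pieces, and degrees at most $\Delta$. Then*

$$\log(n+M+T+\Delta)=\Omega\big(d^{-2}(n/5d)^{d-58}\big).$$

*Proof.* Let $Z_x$ be the polyhedron of zero-loss classifiers. The prediction is $+1$ exactly when

$$\exists\theta\,\forall\theta':\ \theta\in Z_x\ \wedge\ \langle a',\theta\rangle\ge0\ \wedge\ \big(\theta'\in Z_x\Rightarrow R_x(\alpha,\theta)\le R_x(\alpha,\theta')\big).$$

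This formula uses at most $2n+2M+T^2+1$ polynomials. Compare Theorems 2.2 and 5.2. ∎

## 6 Applications in Learning Problems

### 6.1 Data-driven Logistic Regression and Other Margin Losses

Non-smoothness of the hinge is not the cause of the lower bound. Call $\varphi:\mathbb R\to[0,\infty)$ a *margin loss* if it is convex, differentiable and positive at $0$, and tends to $0$ at $+\infty$. Examples are the logistic, exponential and squared hinge losses.

**Theorem 6.1.** *For every margin loss $\varphi$ and every $\tau_*\in[1,\infty)$, problem (D) satisfies*

$$\mathrm{Pdim}(\mathcal L)=\Omega\big(2^{\min(n,d)/4}\big).$$

*Proof sketch.* An example with tiny features contributes a linear term, and an example with huge features contributes a wall. Together they reproduce (2) in the limit. See Appendix C.1. ∎

### 6.2 Data-driven LASSO

**Theorem 6.2.** *For every $\tau_*\in[1,\infty)$, problem (L) satisfies*

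$$\mathrm{Pdim}(\mathcal L)=\Omega\big(2^{\min(n,d)/4}\big).$$

*For $n\ge d$, the design matrices can be taken to have full column rank.*

*Proof sketch.* A coefficient tied to an affine function $B$ by a stiff quadratic term pays the penalty $\alpha|B|$. This reproduces the hinges of (2). Rescaling time then turns $\alpha$ into a weight decay. See Appendix C.2. ∎

The implied constants in both theorems are absolute, although the instances depend on $\varphi$ and $\tau_*$.

## 7 Conclusion and Future Works

The polynomial sample complexity of data-driven tuning depends on the minimization oracle. Replacing the oracle by gradient flow makes it exponential for the basic convex models, even when training finds an exact global minimizer. For the hinge loss, our upper and lower bounds nearly match.

Two questions remain. First, we have no upper bound for the flows of logistic regression and the LASSO. We do not know whether their pseudo-dimension is bounded in terms of $n$ and $d$ at all. Second, our instances are worst-case, with features on widely separated scales and very small normalized margins. Any polynomial guarantee for the trained model needs an assumption that excludes them, such as bounded precision or conditioning. Finding the weakest such assumption is open.

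## A Proofs for Section 4

### A.1 Proof of Theorem 4.2

Normalize so that $\|c_i\|=1$. By shifting each unit by a constant, assume $y_j(0)=0$. Write $v=(v_0,\dots,v_k)$, $t=v_0$, $Y_j=v_j/\delta^j$ and $\sigma=\delta^{k+2}$. Set

$$A_0=-t+\sum_{j=1}^k(2r_j-1)v_j,\qquad A_1=\sigma\big(\tfrac18-t-z_1\big),\qquad A_2=\sigma\big(\tfrac14-t-z_2\big).$$

The remaining $E+m$ affine functions are

$$U_{j,r}=2\big(\delta^jP_{j,r}(Y)-v_j\big),\qquad G_i=\langle c_i,z\rangle-\delta^{k+1}h_i(Y).$$

The piece $P_{j,r}$ involves only $Y_0,\dots,Y_{j-1}$. Hence, as affine functions of $v$, both $\delta^jP_{j,r}(Y)$ and $\delta^{k+1}h_i(Y)$ have all coefficients $O(\delta)$, including the constant term. In particular, $|A_i(0)|\le\frac12$ for small $\delta$.

For almost every $\tau$, the flow satisfies

$$\begin{aligned}
\dot t&=1-\lambda t+O(\delta),\\
\dot v_j&=-(2r_j-1)+2\textstyle\sum_r\mu_{j,r}-\lambda v_j+O(\delta),\\
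\dot z&=-\lambda z-\textstyle\sum_i\mu_ic_i+\sigma(\beta\mu'_1\mathbf e_1+\mu'_2\mathbf e_2).
\end{aligned}$$

Here $\mu_{j,r}$, $\mu_i$, $\mu_1'$, $\mu_2'$ belong to $U_{j,r}$, $G_i$, $A_1$, $A_2$ respectively. Each lies in $[0,1]$, equals $1$ when its function is positive, and equals $0$ when its function is negative. Since $\dot v+\lambda v=O(1)$ and $v(0)=0$, both $\lambda v$ and $\dot v$ are $O(1)$ at all times.

**Step 1: the clock is exact.** Let $\phi_j$ be the $r_j$-th largest of the numbers $\delta^jP_{j,r}(Y)$. It is an $O(\delta)$-Lipschitz function of $v$ that vanishes at $0$. So $\dot\phi_j$ and $\lambda\phi_j$ are $O(\delta)$. Put $D_j=v_j-\phi_j$.

- If $D_j>0$, at most $r_j-1$ of the $U_{j,r}$ are nonnegative. Then $\dot D_j\le-1-\lambda D_j+O(\delta)<0$.
- If $D_j<0$, at least $r_j$ of them are positive. Then $\dot D_j\ge1-\lambda D_j-O(\delta)>0$.

The barrier principle gives $D_j\equiv0$. By induction on $j$, we get $Y_j=y_j(t)$ at all times.

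**Step 2: the clock advances.** Let $\bar t(\tau)=\int_0^\tau e^{-\lambda s}ds$. For $\tau\le1$ we have $t=\bar t+O(\delta)$. Since $\bar t(1)\ge(1-e^{-2})/2>0.43$, we get $t(1)>0.42$. Also, $\dot t>0$ whenever $t\le0.45$. So $t$ crosses $[0,0.42]$ monotonically before time $1$ and never returns to it.

**Step 3: the registers stay small.** All gates are nonnegative, so $\mu_i>0$ implies $\langle c_i,z\rangle\ge0$. Thus only the terms from $A_1$ and $A_2$ can increase $\|z\|$, and $\|z\|\le3\sigma$ up to time $1$.

Both $A_1$ and $A_2$ are negative when $t\ge0.3$ and $\|z\|<0.05$. Hence $\|z\|\le3\sigma$ at all times, and $\mu_1'=\mu_2'=0$ once $t\ge0.3$. Moreover, $h_i\ge1$ implies $G_i\le3\sigma-\delta^{k+1}<0$, and so $\mu_i=0$.

**Step 4: loading the hyperparameter.** Put $\tilde z=e^{\lambda\tau}z$. While $t<0.3$, all $\mu_i$ vanish, so $\dot{\tilde z}=\sigma e^{\lambda\tau}(\beta\mu_1'\mathbf e_1+\mu_2'\mathbf e_2)$.

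Outside a time interval of length $O(\delta)$, the multiplier $\mu_1'$ equals $\mathbb I(\bar t<\frac18)$. The same holds for $\mu_2'$ and $\mathbb I(\bar t<\frac14)$. Since $\int_0^\tau e^{\lambda s}ds=\bar t/(1-\lambda\bar t)$, we have $\tilde z=\sigma\zeta$ when $t=0.3$, with $\zeta$ as in the statement.

**Step 5: each letter is a projection.** From now on, $\tilde z$ is constant while $t$ is outside the intervals $I_l$. Fix $l$ and put $i=i_l$. While $t\in I_l$, we have $\dot{\tilde z}=-e^{\lambda\tau}\mu_ic_i$.

When $t$ enters $I_l$, continuity gives $h_i\ge1$, so $G_i<0$. Wherever $G_i>0$, we have $\mu_i=1$ and $\langle c_i,z\rangle>0$, so $\dot G_i\le-1+O(\delta)<0$. Hence $G_i\le0$ throughout.

Let $\psi=\langle c_i,\tilde z\rangle$, with value $\psi_0$ on entry. It is nonincreasing, and it is nonpositive at the moment when $h_i=0$. So its exit value is at most $\min(\psi_0,0)$. On the other hand, $\dot\psi=0$ wherever $\psi<0$, so $\psi$ never falls below $\min(\psi_0,0)$. As $\tilde z$ moves only along $c_i$, its exit value is the image of its entry value under $\Pi_i$.

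The projections are positively homogeneous, so the formula for $z(\tau)$ follows.

**Step 6: admissibility.** For $\tau\ge1$ we have $t>0.42$. Step 3 shows that $A_1$, $A_2$ and all $G_i$ are negative. Step 1 and condition 3 of Definition 4.1 give $U_{j,r}\le0$. This proves (a).

Each $y_j$ is Lipschitz and vanishes at $0$, so $A_0=-(1+O(\delta))t$. We have $t\le2$ if $\tau\le1$ or $\lambda\ge1$, and $t\to\infty$ if $\lambda=0$. This proves (b). ∎

### A.2 Proof of Theorem 4.3

Our clock sweeps back and forth, so the program must work as a palindrome. A *round trip* is the word $1,2,\dots,m,m,\dots,2,1$.

**Lemma A.1 (The program).** *There are $m=37$ halfspaces through the origin of $\mathbb R^{15}$ such that, for all $a,b\ge0$, one round trip of projections maps $(a,b,0,\dots,0)$ to*

$$\tfrac1{64}\big(|a-b|,\ a+b-|a-b|,\ 0,\dots,0\big).$$

*Proof.* To *erase* $z_i$ means to project onto $\{z_i\le0\}$ and then onto $\{z_i\ge0\}$. The word $W_s$ projects onto the halfspaces in row $s$ below, and then erases the coordinates in $C_s$.

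| $s$ | Halfspaces | $C_s$ |
|---|---|---|
| 1 | $z_1\le z_3+z_4+z_5$; $\ z_2\le z_6+z_7+z_8$ | $\{1,2\}$ |
| 2 | $z_3-z_6\le z_9+z_{10}$; $\ z_7-z_4\le z_{11}+z_{12}$; $\ z_5+z_8\le z_{13}+z_{14}$ | $\{3,\dots,8\}$ |
| 3 | $z_9+z_{11}+z_{15}\le z_1$; $\ z_{13}-z_{10}-z_{12}\le z_2$ | $\{9,\dots,15\}$ |

This uses $7+30=37$ halfspaces. Each inequality in the table has four coefficients $\pm1$, and those in one row involve disjoint coordinates. Suppose the coordinates on its right side vanish and its left side has value $w$. Then the projection sets each coordinate on the right to $(w)_+/4$.

Start from $(a,b,0,\dots,0)$. After $W_1$, we have $z_3=z_4=z_5=a/4$ and $z_6=z_7=z_8=b/4$. After $W_2$, we have

$$z_9=z_{10}=\tfrac{(a-b)_+}{16},\qquad z_{11}=z_{12}=\tfrac{(b-a)_+}{16},\qquad z_{13}=z_{14}=\tfrac{a+b}{16}.$$

In both cases all other coordinates vanish. Then $W_3$ produces the stated vector.

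Write $\overline W$ for the reverse of a word $W$, and number the halfspaces in the order $\overline W_3W_1W_2$. A round trip, read from left to right, is

$$\overline W_3\,W_1\,W_2\,\overline W_2\,\overline W_1\,W_3 .$$

A nonnegative vector that vanishes on $C_s$ lies in every halfspace of $W_s$. This is the situation each time a reversed word is applied. So the reversed words do nothing. ∎

**Lemma A.2 (The clock).** *Let $K\ge2$ be even and $1\le j\le K^L/2$. There is a clock with $L+m+3$ units and $KL+2m+6$ pieces that plays $j$ round trips.*

*Proof.* Begin with the three units $(t-0.3)_+$, $(t-0.35)_+$ and $(t-0.4)_+$. Linear combinations of them give two ramps. The ramp $s_0$ rises from $0$ to $2j/K^L\le1$ on $[0.3,0.35]$. The ramp $s_{\rm end}$ rises from $0$ to $1$ on $[0.35,0.4]$. Both are constant elsewhere.

For $w\in[0,K]$, consider the $K$ numbers

$$w-2i\quad(0\le i<K/2),\qquad\qquad 2i-w\quad(1\le i\le K/2).$$

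If $w\notin2\mathbb Z$, exactly $K/2+1$ of them are positive, and the smallest positive one is $\mathrm{dist}(w,2\mathbb Z)$. By continuity, the $(K/2+1)$-th largest equals $\mathrm{dist}(w,2\mathbb Z)$ on all of $[0,K]$.

So for $l\in[L]$, the function $s_l=\mathrm{dist}(Ks_{l-1},2\mathbb Z)$ is a unit with $K$ pieces. By induction, $s_L=\mathrm{dist}(K^Ls_0,2\mathbb Z)$. It travels from $0$ to $1$ and back exactly $j$ times.

Add the $m$ units $|s_L-\frac i{m+1}|$, and let $h_i=4(m+1)|s_L-\frac i{m+1}|$. Conditions 1 and 2 of Definition 4.1 hold, with the components of the sets $\{h_i\le1\}$ as the intervals.

Only the units $s_1,\dots,s_L$ can violate condition 3. Their pieces are constant for $t\ge0.35$. If a piece exceeds its unit there by $c>0$, subtract $c\,s_{\rm end}$ from that piece. This changes the value of no unit, and makes every unit equal to its largest piece for $t\ge0.4$. ∎

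*Proof of Theorem 4.3.* Let $F^{(j)}$ be the family that Theorem 4.2 gives for $j$ round trips of the program. It has $\nu=KL+119$ and dimension $1+(L+40)+15=L+56$.

Put $a=\beta/(8-\lambda)$, $b=1/(4-\lambda)$, $\rho=a/(a+b)$ and $V(\rho)=|2\rho-1|$. By Lemma A.1, a round trip replaces $\rho$ by $V(\rho)$ and divides $a+b$ by $64$. Projections are nonexpansive. So for $\tau\ge1$, the difference $z_1-z_2$ is a positive multiple of

$$64^{-j}(a+b)\big(2V^j(\rho)-1\big)+O(\delta). \tag{3}$$

Given the signs, set $\rho_{J+1}=\frac12$ and $\rho_j=(1+\varepsilon_j\rho_{j+1})/2$ for $j=J,\dots,5$. Each $\rho_j$ is an odd multiple of $2^{j-J-2}$ in $(0,1)$. Moreover,

$$V(\rho_j)=\rho_{j+1},\qquad \varepsilon_j(2\rho_j-1)=\rho_{j+1}\ge2^{j-J-1}.$$

It remains to arrange $V^5(\rho)=\rho_5$. The map $V^5$ sends every interval $[\frac i{32},\frac{i+1}{32}]\subseteq[0,1]$ onto $[0,1]$, and $\rho$ covers such an interval in both cases:

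- For $\lambda=0$ and $\beta\in[1,2]$, the ratio $\rho=\frac\beta{\beta+2}$ covers $[\frac13,\frac12]\supset[\frac{11}{32},\frac{12}{32}]$.
- For $\beta=1$ and $\lambda\in[1,2]$, the ratio $\rho=\frac{4-\lambda}{12-2\lambda}$ covers $[\frac14,\frac3{10}]\supset[\frac8{32},\frac9{32}]$.

In the first case $|d\rho/d\beta|\le\frac29$. Rounding $\beta$ to the nearest multiple of $2^{-J}$ therefore changes $2V^j(\rho)-1$ by at most $\frac29\,2^{j-J}$, which preserves its sign.

There are finitely many sign vectors. So one small $\delta$ makes (3) have the required sign in every case. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

Write $f=H+\frac\lambda2\|\theta\|^2$, where $H$ is the weighted hinge loss and $\lambda\ge0$. For $\lambda=0$, the next argument is the known fact that the speed of a polyhedral flow drops at every breakpoint (see Sharifnassab et al., 2020).

**Lemma B.1.** *The flow of $f$ moves along at most $S$ straight segments, and on each it uses a constant subgradient of $H$. If $\lambda=0$, it stops at a minimizer in finite time.*

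*Proof.* Suppose the flow has reached $\theta_s$. Let $g_s=q_s+\lambda\theta_s$ be the element of least norm in $\partial f(\theta_s)$, with $q_s\in\partial H(\theta_s)$. If $g_s=0$, the flow stays at $\theta_s$.

Otherwise, $q_s$ maximizes $\langle q,-g_s\rangle$ over $q\in\partial H(\theta_s)$. Since $H$ is polyhedral, $H(\theta_s-rg_s)=H(\theta_s)-r\langle q_s,g_s\rangle$ for small $r>0$. Hence $q_s\in\partial H(\theta_s-rg_s)$ for all $r$ in a maximal closed interval $[0,r_s]$, where $0<r_s\le\infty$.

The curve $\theta_s-r(\tau)g_s$, with $r(0)=0$ and $\dot r=1-\lambda r$, has velocity $-(q_s+\lambda\theta)$. So it is the flow until $r$ reaches $r_s$. If this happens, call the endpoint $\theta_{s+1}$.

The vector $q_s+\lambda\theta_{s+1}$ is a positive multiple of $g_s$ and lies in $\partial f(\theta_{s+1})$. It is not the element of least norm, since otherwise the segment would extend beyond $r_s$. Therefore $\|g_{s+1}\|<\|q_s+\lambda\theta_{s+1}\|$.

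For every $q\in\partial H(\theta)$ we have

$$\|q+\lambda\theta\|^2-2\lambda f(\theta)=\|q\|^2+2\lambda H^*(q),$$

where $H^*$ is the convex conjugate. The right side depends only on $q$. By the previous inequality, it strictly decreases along $q_0,q_1,\dots$. So these vectors are distinct.

An initial open part of segment $s$ lies in one cell $C$ on which the signs of all hinge arguments are constant. Let $U$ be the direction space of $C$. Since $H$ is affine on $C$, the component of $q_s$ in $U$ is determined by $C$. Since $q_s+\lambda\theta\in U$, the component of $q_s$ in $U^\perp$ equals that of $-\lambda\theta$, which is constant on $C$. Thus $C$ determines $q_s$, and there are at most $S$ segments.

If $\lambda=0$, then $f\ge0$ decreases at a constant positive rate along each segment. So no segment lasts forever. ∎

*Proof of Theorem 5.1.* Quantify existentially over points $\theta_0=0,\theta_1,\dots,\theta_{S+1}$, vectors $q_s$, and numbers $r_s\ge0$. Require

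$$q_s\in\partial H(\theta_s)\cap\partial H(\theta_{s+1}),\qquad\theta_{s+1}=\theta_s-r_s(q_s+\lambda\theta_s).$$

Each membership is expressed with $n$ multipliers and $O(n)$ polynomial conditions. By convexity, $q_s$ is then a subgradient along the whole segment from $\theta_s$ to $\theta_{s+1}$.

For (W), also require $0\in\partial H(\theta_{S+1})$.

For (D), where $\lambda=\alpha$, traversing segment $s$ multiplies $e^{-\lambda\tau}$ by $1-\lambda r_s$. So we add variables $E_s$ with

$$E_0=1,\qquad E_{s+1}=(1-\lambda r_s)E_s>0,\qquad E_{S+1}=\omega,$$

where $\omega=e^{-\alpha\tau_*}$. We treat $\omega$ as a second free parameter, which can only enlarge the class.

By Lemma B.1, these conditions have a solution. By uniqueness of the flow, every solution has $\theta_{S+1}=\theta(\tau_*)$. Adding the sign condition on $\langle a',\theta_{S+1}\rangle$ gives a one-block formula with $O(nS)$ variables and $O(nS)$ polynomials of degree at most $3$. Since $S\le3^n$, Theorem 2.2 gives $O(pnS\log(nS))=O(pn^2S)$. ∎

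### B.2 Proof of Proposition 5.3

Divide all feature vectors by a large number $Z$. This rescales the flow in space and time, and leaves its final prediction unchanged.

In the original coordinates, either method takes the form $\hat\theta_{k+1}=\hat\theta_k-\eta\hat g_k$, with $\eta\le Z^{-2}$ and $\|\hat\theta_0\|\le1/Z$. The conditional mean $\bar g_k$ of $\hat g_k$ lies in $\partial f(\hat\theta_k)$. For SGD, $\hat g_k$ is the sampled subgradient multiplied by the number of examples. Let $G$ bound the norms of all $\hat g_k$ and all subgradients of $f$. It does not depend on $Z$.

Write $\dot\theta=-g(\tau)$ for the flow, and put $D_k=\hat\theta_k-\theta(k\eta)$. For $\tau\in[k\eta,(k+1)\eta]$, monotonicity of $\partial f$ and the bound $\|\theta(\tau)-\theta(k\eta)\|\le G\eta$ give

$$\langle D_k,\bar g_k-g(\tau)\rangle\ge-2G^2\eta .$$

Expanding the square yields $\mathbb E\|D_{k+1}\|^2\le\mathbb E\|D_k\|^2+8G^2\eta^2$.

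Suppose the flow has stopped at $\theta_\infty$ by time $\tau_1$, and let $k=\lceil\tau_1/\eta\rceil$. Then $\mathbb E\|D_k\|^2\le(1+8G^2(\tau_1+1))/Z^2$. So for any $\iota>0$ and all large $Z$, we have $\|\hat\theta_k-\theta_\infty\|\le\iota$ with probability at least $1-\xi$.

For later steps we use the classical perceptron argument. All margins of $\theta^\circ=(1+\iota)\theta_\infty$ are at least $1+\iota$. A nontrivial update adds $\eta\sum_im_ib_ia_i$, where $m_i\ge0$ and $1\le\sum_im_i\le2n$. Only examples of margin less than $1$ have $m_i>0$. So the update lowers $\|\hat\theta-\theta^\circ\|^2$ by at least $2\eta\iota-\eta^2G^2$, which is at least $\eta\iota$ for large $Z$.

Hence there are finitely many updates. On the event above, the final iterate lies within $\iota(1+2\|\theta_\infty\|)$ of $\theta_\infty$. Choose $\iota$ small enough to preserve the finitely many validation signs, and then choose $Z$. ∎

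## C Proofs for Section 6

Take the families of Theorem 4.3 with $K=2$ and $J=2^{L-1}$. They have dimension $d_0=L+56$ and $\nu=2L+119$. Fix one of them, and write

$$F=A_0+\sum_{i=1}^\nu(A_i)_+ .$$

We reproduce the flow of $F+\frac\lambda2\|\vartheta\|^2$ to any desired accuracy, for the finitely many $\lambda$ used in the shattering. Both constructions use at most $4L+241$ examples and features. This shatters $2^{L-1}-4$ instances, and both theorems follow by taking $L=\lfloor(\min(n,d)-241)/4\rfloor$.

### C.1 Proof of Theorem 6.1

A margin loss is nonincreasing, and $\gamma=-\varphi'(0)$ is positive. Convexity and nonnegativity give

$$\varphi(u)\ge\varphi(0)-\gamma u,\qquad\varphi(u)\ge\gamma\,(-u)_+ . \tag{4}$$

For $c\in(0,1)$, the function $\Psi(u)=\varphi(u)+\varphi(-cu)$ is convex and coercive, and $\Psi'(0)<0$. If its minimizer is not unique, then both summands are affine on an interval. In that case $c$ is the ratio of the slopes of two affine parts of $\varphi$. There are only countably many such ratios. Fix $c$ so that $\Psi$ has a unique minimizer $u_*$, which is positive.

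For small $s>0$, write the model parameter as $\theta=s(\vartheta,\omega,\chi)$, with $\omega\in\mathbb R^\nu$ and $\chi\in\mathbb R$. Put

$$w=\omega/s,\qquad u=\chi/s,\qquad \hat A_i=A_i(\vartheta)+(u/u_*-1)A_i(0),\qquad Q=A_0(\vartheta)+\sum_iw_i .$$

All of these are linear in $\theta$. Choose $N_s\ge1$ with $\varphi(N_ss)\le s^3$. Take the $2\nu+3$ examples whose margins are

$$u,\qquad-cu,\qquad-s^2Q/\gamma,\qquad N_sw_i,\qquad N_s(w_i-\hat A_i)\qquad(i\in[\nu]).$$

The dimension is $d_0+\nu+1$. By the scaling rule in Section 2.2, $(\vartheta,\omega,\chi)$ follows the flow of

$$\begin{aligned}
\Phi_s={}&\frac{\Psi(u)-\Psi(u_*)}{s^2}+\frac{\varphi(-s^2Q/\gamma)-\varphi(0)}{s^2}\\
&+\sum_i\frac{\varphi(N_sw_i)+\varphi(N_s(w_i-\hat A_i))}{s^2}+\frac\alpha2\|(\vartheta,\omega,\chi)\|^2 .
\end{aligned}$$

Let $\Phi_0$ equal $F(\vartheta)+\frac\alpha2\|\vartheta\|^2$ when $\omega=0$ and $\chi=0$, and $+\infty$ otherwise. We show that $\Phi_s$ epi-converges to $\Phi_0$.

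*Lower limit.* By (4), for small $s$ the second and third terms of $\Phi_s$ add up to at least

$$A_0(\vartheta)+\sum_i\big[w_i+2(-w_i)_++2(\hat A_i-w_i)_+\big].$$

Each bracket is at least $|w_i|$, and also at least $(\hat A_i)_+$.

Consider a convergent sequence of points along which $\Phi_s$ is bounded above. Then $w$ is bounded and $\Psi(u)\to\Psi(u_*)$, so $u\to u_*$. Hence $\omega\to0$, $\chi\to0$ and $\hat A_i\to A_i(\vartheta)$. The lower limit of $\Phi_s$ is therefore at least the value of $\Phi_0$ at the limit point.

*Recovery.* Given $\vartheta$, take $u=u_*$ and $w_i=(A_i(\vartheta))_++s$. The first term vanishes. The second tends to $F(\vartheta)$, since $\varphi$ is differentiable at $0$. The third is at most $2\nu s$. So $\Phi_s\to\Phi_0(\vartheta,0,0)$. Where $\Phi_0=\infty$, the lower limit already gives convergence.

By Theorem 2.3, $\vartheta(\tau_*)$ converges to the position at time $\tau_*$ of the flow of $F_{1,\alpha}$. Fixing a small enough $s$ completes the proof. ∎

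### C.2 Proof of Theorem 6.2

Use the hyperparameter values $\alpha=2/\lambda\in[1,2]$. Put $B_i=A_i/2$ for $i\in[\nu]$, and $B_0=A_0+\frac12\sum_{i\ge1}A_i+C$. Choose the constant $C$ so that $B_0>0$ along the relevant flows of $F_{1,\lambda}$ up to time $2\tau_*$. Near these trajectories,

$$\sum_{i=0}^\nu|B_i|=F+C .$$

**Step 1: a partially penalized LASSO.** Write the parameter as $s(\vartheta,\omega)$, with $\omega\in\mathbb R^{\nu+1}$, and put $w=\omega/s$. Consider the objective $s^2\Phi_s$, where

$$\Phi_s=\|\vartheta\|^2+\frac1s\sum_{i=0}^\nu\big(w_i-B_i(\vartheta)\big)^2+\alpha\|w\|_1 .$$

This objective is a sum of squares of affine functions of the parameter, plus $\alpha\|s\omega\|_1$. So it is a LASSO in which the coordinates $s\vartheta$ are not penalized. The pair $(\vartheta,\omega)$ follows the flow of $\Phi_s$.

Along a convergent sequence with $\Phi_s$ bounded, we have $w_i-B_i(\vartheta)\to0$, and hence $\omega\to0$. The choice $w_i=B_i(\vartheta)$ gives a recovery sequence. So $\Phi_s$ epi-converges to the function that equals

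$$\|\vartheta\|^2+\alpha\sum_i|B_i(\vartheta)|=\alpha\Big(\sum_i|B_i(\vartheta)|+\tfrac\lambda2\|\vartheta\|^2\Big)$$

on $\{\omega=0\}$, and $+\infty$ elsewhere. Its flow at time $\tau_*$ is the flow of $F_{1,\lambda}$ at time $\alpha\tau_*\in[1,2\tau_*]$. By Theorem 2.3, a small $s$ gives all the required signs. Fix such an $s$.

**Step 2: penalizing every coordinate.** Replace each unpenalized coordinate $s\vartheta_l$ by two penalized coordinates $\theta_l^+$ and $\theta_l^-$. Use the orthogonal change of variables

$$s\vartheta_l=\frac{\theta_l^+-\theta_l^-}{\sqrt2},\qquad m_l=\frac{\theta_l^++\theta_l^-}{\sqrt2},$$

and add the term $\frac12(m_l-R)^2$ to the objective.

Whenever $m_l\ge|s\vartheta_l|$, both $\theta_l^\pm$ are nonnegative. The new penalty then has the subgradient $(0,\sqrt2\alpha)$ in the coordinates $(s\vartheta_l,m_l)$.

Extend the flow from Step 1 by $m_l(\tau)=(R-\sqrt2\alpha)(1-e^{-\tau})$. The curve $\vartheta$ is Lipschitz and starts at $0$. So for large $R$ we have $m_l\ge|s\vartheta_l|$ on $[0,\tau_*]$, for all the relevant $\alpha$. The extended curve is therefore the flow of the full LASSO objective, and it has the required signs.

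The design matrix is square, of size $2d_0+\nu+1=4L+232$. It is invertible, because the quadratic part of the objective is positive definite. If $n\ge d$, padding it with an identity block gives full column rank in dimension $d$. ∎
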